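# A Short Convergence Proof for Heavy-Ball Momentum Actor-Critic With Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-ball advantage actor-critic (HB-A2C) algorithm of Dong, Zhang, Wang, Cui, and Hu trains a policy and a linear critic on one Markovian trajectory, with momentum in the critic recursion. Their main result states that the averaged squared policy gradient and critic error decay as $\mathcal O(1/\sqrt K)$ over $K$ frames. We give a short, self-contained proof for the same stepsizes, frame lengths, and momentum factors. The proof compares the critic with the optimal critic of a smoothed actor, so that the optimal critic is never differentiated. One averaging lemma removes both the Markovian noise and the momentum, and the result then follows from two scalar inequalities. Our constants do not depend on the frame length, which removes a logarithmic factor from the original bound.

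**Index Terms.** Actor-critic algorithms, finite-time analysis, heavy-ball momentum.

## I. Introduction

Model-free reinforcement learning (RL) seeks a good policy for a Markov decision process (MDP) from sampled transitions alone. Policy-based methods follow an estimated gradient of the return [2], and value-based methods solve a Bellman equation by stochastic approximation [3]. Actor-critic (AC) methods combine the two: a critic learns the values that the actor needs for its gradient estimate [4].

Double-loop AC algorithms evaluate each policy accurately before changing it, so the two errors can be analyzed separately [5]. In single-loop algorithms, the critic has to follow a moving target. Making the actor asymptotically slower than the critic gives the rate $\tilde{\mathcal O}(K^{-2/5})$ [6]. Proportional stepsizes give $\tilde{\mathcal O}(K^{-1/2})$ under several sampling models [7]–[11]. Dong et al. [1] added heavy-ball (HB) momentum to the critic, and their Corollary 1 is the result that we reprove. We know of no other proof of it. The later work [12] concerns a different algorithm, with a least-squares critic and momentum in the actor.

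The delicate term in the single-timescale analysis is the drift of the optimal critic. The usual treatment linearizes it and needs a Lipschitz Jacobian [7], [8]. The proof in [1, Appendix F-B] uses a mean-value Jacobian instead. That matrix depends on the current frame, so the conditional expectation taken there needs a further argument.

For martingale-difference noise, there are several ways to avoid the Jacobian. Chen, Xiao, and Balasubramanian [13] put a moving average into the algorithm. Huang et al. [14] compare the inner sequence with a recursion whose outer variable is frozen. Chandak [15] subtracts averaged noise from the outer iterate, in the analysis only. These results do not cover a projected HB critic under Markovian sampling.

**Contributions.** We simplify the analysis of HB-A2C as follows.

- We subtract a moving average of the actor's whole update direction from the actor. The drift of the resulting critic target is then bounded by Lipschitz continuity alone. This adapts the auxiliary iterate of [15], which is the closest earlier idea, and the moving average of [13].
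- We show that, when paired with any slowly varying sequence, both update directions can be replaced by their stationary means. No auxiliary trajectories are needed. The argument combines the standard conditioning on an earlier time [3], [6] with the momentum identity used in [1], [16].
- We close the loop by a small-gain argument, in the spirit of [9]. The proof uses two lemmas, where [1] uses six, and imports no result from the works above.

**Notation:** The transpose of $w$ is $w^\dagger$. The $\sigma$-field $\mathcal F_k$ contains the history up to and including the first state of frame $k$. The norm $\|\cdot\|_{\rm TV}$ is the total mass of the absolute value of a signed measure.

## II. Preliminaries

### A. Problem description

Let $(\mathcal S,\mathcal A,\mathbb P,r,\gamma)$ be an MDP with general state and action spaces, $|r|\le R_r$, and $\gamma\in(0,1)$. For $v\in\mathbb R^{d_v}$, the policy has a positive density $\pi_v(a|s)$ with respect to a fixed measure on $\mathcal A$. It induces a state kernel $P_v$ with stationary distribution $\mu_v$. For an initial distribution $\nu$, the value function and the objective are

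$$V_v(s)=\mathbb E\Big[\sum_{t\ge0}\gamma^t r(s_t,a_t)\,\Big|\,s_0=s\Big],\qquad J(v)=(1-\gamma)\int V_v\,d\nu. \tag{1}$$

In particular, $|J|\le R_r$.

### B. Function approximation

The critic represents values as $\phi^\dagger(s)w$, where $\|\phi(s)\|\le1$ and $w$ lies in the ball $\mathcal W=\{w:\|w\|\le R_w\}$. As in [1], the features are nondegenerate: for some $\lambda\in(0,1]$ and all $v$,

$$\int\phi\phi^\dagger\,d\mu_v\succeq\lambda I. \tag{2}$$

The temporal-difference error of a transition $o=(s,a,s')$ is

$$\delta(w;o)=r(s,a)+[\gamma\phi(s')-\phi(s)]^\dagger w. \tag{3}$$

On $\mathcal W$, it is bounded by $R_\delta:=R_r+(1+\gamma)R_w$.

## III. Heavy-Ball Based Actor-Critic for RL Tasks

### A. Algorithm development

We recall the algorithm and the standing hypotheses of [1]. A frame $O=[o_t]_{t=0}^{T-1}$ consists of $T\ge1$ consecutive transitions $o_t=(s_t,a_t,s_{t+1})$. For a function $f$ of $(v,w,O)$, let $\hat f(v,w;s)$ be its mean when $O$ is generated by $\pi_v$ from $s_0=s$. Its stationary mean is $\bar f(v,w)=\int\hat f(v,w;s)\,\mu_v(ds)$.

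**Inner optimization.** The critic uses the $T$-step semi-gradient

$$\begin{aligned}g(w;O)&=-\phi(s_0)\sum_{t=0}^{T-1}\gamma^t\delta(w;o_t)\\&=\phi(s_0)[\phi(s_0)-\gamma^T\phi(s_T)]^\dagger w-\phi(s_0)\sum_{t=0}^{T-1}\gamma^t r(s_t,a_t).\end{aligned} \tag{4}$$

Its stationary mean has the form $\bar g(v,w)=\bar\Phi_vw-\bar b_v$. Under stationarity, $\phi^\dagger(s_0)x$ and $\phi^\dagger(s_T)x$ have the same second moment. The Cauchy–Schwarz inequality and (2) therefore give

$$\langle x,\bar\Phi_vx\rangle\ge\sigma\|x\|^2,\qquad\|\bar\Phi_v\|\le2, \tag{5}$$

where $\sigma:=(1-\gamma^T)\lambda\in[(1-\gamma)\lambda,1]$.

The optimal critic is $w^*(v)=\bar\Phi_v^{-1}\bar b_v$. As in [1], the radius is large enough that $w^*(v)\in\mathcal W$ for all $v$. By (5), $R_w\ge R_r/[(1-\gamma)\lambda]$ suffices.

**Outer optimization.** The actor uses the direction

$$H(v,w;O)=(1-\gamma)\sum_{t=0}^{T-1}\gamma^t\delta(w;o_t)\nabla\log\pi_v(a_t|s_t). \tag{6}$$

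Let $q(v;s)$ be the mean $\hat H(v,w^*(v);s)$ with the sum in (6) extended to all $t\ge0$. The analysis in [1] takes the policy gradient to be the expectation of $q$ over the first state of a frame. That state may be understood as stationary or as the one actually sampled:

$$\nabla J(v_k)=\int q(v_k;s)\,\mu_{v_k}(ds)\qquad\text{or}\qquad\nabla J(v_k)=\mathbb E[q(v_k;s_{k,0})\,|\,v_k]. \tag{7}$$

We say that (7) holds if one of these forms holds for all $k$. The version conditioned on $\mathcal F_k$ implies the second form, so it is covered too. We also give a bound that does not use (7), and Remark 3 shows that convergence can fail without it.

> **Algorithm 1: HB-A2C [1]**
>
> Choose $v_0$, $w_0\in\mathcal W$, stepsizes $\alpha,\beta>0$, and a momentum factor $\eta_1\in(0,1]$. Set $n_{-1}=0$.
>
> For $k=0,\dots,K-1$, generate the frame $O_k$ with $\pi_{v_k}$ from $s_{k,0}$, where $s_{0,0}$ is arbitrary and $s_{k+1,0}=s_{k,T}$. With $g_k=g(w_k;O_k)$ and $H_k=H(v_k,w_k;O_k)$, update
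>
> $$n_k=(1-\eta_1)n_{k-1}+\eta_1g_k,\qquad w_{k+1}=\operatorname{proj}_{\mathcal W}[w_k-\beta n_k],\qquad v_{k+1}=v_k+\alpha H_k. \tag{8}$$

### B. Convergence analysis

We work under the two assumptions of [1]. The Lipschitz condition that [1] also imposes on the density $\pi_v$ itself is not needed.

**Assumption 1.** For all $s,a,v,v'$,

$$\|\nabla\log\pi_v(a|s)\|\le R_\pi,\qquad\|\nabla\log\pi_v(a|s)-\nabla\log\pi_{v'}(a|s)\|\le L_\pi'\|v-v'\|.$$

**Assumption 2.** There are $c_0>0$ and $\rho\in(0,1)$ such that $\|P_v^t(s,\cdot)-\mu_v\|_{\rm TV}\le c_0\rho^t$ for all $s,v,t$.

Put $B=(1+\gamma)R_\pi$ and $R_h=R_\pi R_\delta$. For $w,w'\in\mathcal W$, (4) and (6) give

$$\|g\|\le\frac{R_\delta}{1-\gamma},\qquad\|H\|\le R_h,\qquad\|H(v,w;O)-H(v,w';O)\|\le B\|w-w'\|. \tag{9}$$

The first lemma contains all the regularity that we use.

**Lemma 1.** Under Assumptions 1 and 2, the maps $\hat g,\hat H,\bar g,\bar H$ are bounded and Lipschitz in $(v,w)\in\mathbb R^{d_v}\times\mathcal W$. The maps $\nabla J$ and $w^*$ are bounded and Lipschitz in $v$. All constants can be chosen independently of $s$ and $T$.

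*Proof:* See Appendix A. ∎

Let $G_*>0$ be any Lipschitz constant of $w^*$. Any uniform bound on $\|\nabla w^*\|$, which is the meaning of $G_*$ in [1, Lemma 3], is such a constant. Write $c=\beta/\alpha$.

From now on, the constants in $\mathcal O(\cdot)$ depend only on $\gamma,\lambda,R_r,R_w,R_\pi,L_\pi',c_0,\rho$ and on upper bounds for $G_*$, $c$, and $1/c$. They do not depend on $K$, $T$, $\alpha$, or $\eta_1$.

We abbreviate

$$w_k^*=w^*(v_k),\quad\Delta_k=w_k-w_k^*,\quad\bar g_k=\bar g(v_k,w_k),\quad\bar H_k=\bar H(v_k,w_k),\quad\bar H_k^*=\bar H(v_k,w_k^*).$$

A symbol without the index $k$ denotes the whole sequence, and $\nabla J$ stands for $(\nabla J(v_k))_k$. We measure random sequences by

$$\langle y,z\rangle_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\langle y_k,z_k\rangle,\qquad\|y\|_K^2=\langle y,y\rangle_K.$$

The target rate and the gradient mismatch at the optimal critic are

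$$\theta=\frac1{\alpha K}+\frac{\alpha}{\eta_1}+\frac{1-\eta_1}{\eta_1K},\qquad\varepsilon=\|\nabla J-\bar H^*\|_K. \tag{10}$$

Note that $\theta\ge2/\sqrt K\ge1/K$.

Call a sequence $y$ *slow* if $y_k$ is $\mathcal F_k$-measurable and, on every sample path,

$$\|y_k\|=\mathcal O(1),\qquad\|y_{k+1}-y_k\|=\mathcal O(\alpha).$$

By (8) and (9), $\|n_k\|\le R_\delta/(1-\gamma)$, so $v_k$ and $w_k$ move by $\mathcal O(\alpha)$ per frame. Hence every bounded Lipschitz function of $(v_k,w_k)$ is slow.

**Lemma 2.** Let Assumptions 1 and 2 hold, and let

$$T\ge\max\Big\{\frac{\log(\beta/c_0)}{\log\rho},\ \frac{\log\beta}{2\log\gamma}\Big\}. \tag{11}$$

Then every slow sequence $y$ of the appropriate dimension satisfies

$$\langle y,H\rangle_K=\langle y,\bar H\rangle_K+\mathcal O(\theta),\qquad\langle y,n\rangle_K=\langle y,\bar g\rangle_K+\mathcal O(\theta). \tag{12}$$

If (7) holds, then also $\varepsilon^2=\mathcal O(\theta)$.

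*Proof:* See Appendix B. ∎

Neither the Markovian noise nor the critic's momentum needs any further attention. We first bound the actor in terms of the critic.

**Theorem 1.** Under Assumptions 1 and 2 and condition (11),

$$\|\nabla J\|_K^2+\|\bar H\|_K^2\le(B\|\Delta\|_K+\varepsilon)^2+\mathcal O(\theta). \tag{13}$$

*Proof:* Since $\nabla J$ is Lipschitz and $H_k$ is bounded,

$$\alpha\langle\nabla J(v_k),H_k\rangle\le J(v_{k+1})-J(v_k)+\mathcal O(\alpha^2).$$

Take expectations, sum over $k$, and divide by $\alpha K$. As $J$ is bounded and $\nabla J$ is slow, (12) gives $\langle\nabla J,\bar H\rangle_K\le\mathcal O(\theta)$. Therefore,

$$\|\nabla J\|_K^2+\|\bar H\|_K^2\le\|\bar H-\nabla J\|_K^2+\mathcal O(\theta).$$

Finally, (9) gives $\|\bar H-\nabla J\|_K\le\|\bar H-\bar H^*\|_K+\varepsilon\le B\|\Delta\|_K+\varepsilon$. ∎

We next bound the critic in terms of the actor.

**Theorem 2.** Under Assumptions 1 and 2 and condition (11),

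$$\sigma c\,\|\Delta\|_K\le2G_*\|\bar H\|_K+\mathcal O(\sqrt\theta). \tag{14}$$

*Proof:* If $\beta>1/3$, then $\theta\ge\alpha>1/(3c)$, and (14) follows from $\|\Delta_k\|\le2R_w$. So let $\beta\le1/3$. We use the elementary fact that, for nonnegative numbers,

$$X^2\le aX+b\quad\Longrightarrow\quad X\le a+\sqrt b. \tag{15}$$

**Step 1: Averaging the actor direction.** For the analysis only, define

$$m_0=0,\qquad m_{k+1}=m_k+3\beta(H_k-m_k).$$

This is a convex combination, so $\|m_k\|\le R_h$ and $m$ is slow. Expanding the square gives

$$\|m_{k+1}\|^2-\|m_k\|^2=6\beta\langle m_k,H_k-m_k\rangle+\mathcal O(\alpha^2).$$

Telescoping and (12) yield $\|m\|_K^2=\langle m,\bar H\rangle_K+\mathcal O(\theta)$. By Cauchy–Schwarz and (15),

$$\|m\|_K\le\|\bar H\|_K+\mathcal O(\sqrt\theta). \tag{16}$$

**Step 2: Bounding the optimality drift.** Define the smoothed actor $u_k=v_k-m_k/(3c)$. The noisy direction cancels from its increment:

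$$u_{k+1}-u_k=\alpha H_k-\alpha(H_k-m_k)=\alpha m_k.$$

Let $x_k=w_k-w^*(u_k)$ and $d_k=w^*(u_{k+1})-w^*(u_k)$. Since $w^*$ is $G_*$-Lipschitz,

$$\|d_k\|\le\alpha G_*\|m_k\|,\qquad\|x_k-\Delta_k\|\le\frac{G_*}{3c}\|m_k\|. \tag{17}$$

In particular, $x$ is slow.

**Step 3: Bounding the gradient progress.** The projection is nonexpansive and fixes $w^*(u_{k+1})$. Hence

$$\begin{aligned}\|x_{k+1}\|^2&\le\|x_k-\beta n_k-d_k\|^2\\&\le\|x_k\|^2-2\beta\langle x_k,n_k\rangle+2\alpha G_*\|x_k\|\|m_k\|+\mathcal O(\alpha^2).\end{aligned}$$

Take expectations, sum over $k$, and divide by $2\alpha K$. By (12) and Cauchy–Schwarz,

$$c\langle x,\bar g\rangle_K\le G_*\|x\|_K\|m\|_K+\mathcal O(\theta). \tag{18}$$

On the other hand, $\bar g_k=\bar\Phi_{v_k}x_k+\bar\Phi_{v_k}(\Delta_k-x_k)$, so (5) and (17) give

$$c\langle x,\bar g\rangle_K\ge\sigma c\|x\|_K^2-\tfrac23G_*\|x\|_K\|m\|_K. \tag{19}$$

Combining (18), (19), and (15), we obtain

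$$\sigma c\|x\|_K\le\tfrac53G_*\|m\|_K+\mathcal O(\sqrt\theta).$$

Since $\sigma\le1$, (17) also gives $\sigma c\|\Delta-x\|_K\le\frac13G_*\|m\|_K$. Adding these two bounds and applying (16) proves (14). ∎

Substituting one theorem into the other gives the main result of [1].

**Corollary 1.** Let Assumptions 1 and 2 and condition (11) hold. Let $\beta=c\alpha$ with $\sigma c\ge3BG_*$. This includes the ratio used in [1],

$$c=c_5:=\frac{1+4B^2+4BG_*+8G_*^2}{4\sigma}.$$

Then, for every $K\ge1$ and $\eta_1\in(0,1]$,

$$\|\nabla J\|_K^2+\|\Delta\|_K^2=\mathcal O(\theta+\varepsilon^2). \tag{20}$$

In the setting of [1], where (7) holds and $\alpha=\Theta(1/\sqrt K)$, this becomes

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\big[\|\nabla J(v_k)\|^2+\|\Delta_k\|^2\big]\le\mathcal O\Big(\frac1{\eta_1\sqrt K}\Big)+\mathcal O\Big(\frac{1-\eta_1}{\eta_1K}\Big). \tag{21}$$

*Proof:* The ratio $c_5$ is admissible because $\sigma c_5\ge B^2+G_*^2+BG_*\ge3BG_*$.

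Theorem 1 gives $\|\bar H\|_K\le B\|\Delta\|_K+\varepsilon+\mathcal O(\sqrt\theta)$. Inserting this into Theorem 2, we get

$$\tfrac13\sigma c\|\Delta\|_K\le(\sigma c-2BG_*)\|\Delta\|_K\le\mathcal O(\varepsilon+\sqrt\theta).$$

This bounds $\|\Delta\|_K$, and Theorem 1 then bounds $\|\nabla J\|_K$, which proves (20). Under (7), Lemma 2 gives $\varepsilon^2=\mathcal O(\theta)$, and (21) follows from (10). ∎

Thus, for a fixed momentum factor, $\mathcal O(\epsilon^{-2})$ frames bring the left-hand side of (21) below $\epsilon$. We have not tracked numerical constants. The orders in $K$ and $\eta_1$ are those of [1, Corollary 1], and the dependence on $T$ is better. The constant $c_3$ in [1] grows linearly in $T$, which (11) forces to be at least of order $\log K$. The bound (21) is uniform over all admissible $T$.

**Remark 1.** Under (7), we also recover the two intermediate theorems of [1], with remainders written as $\mathcal O(\theta)$. First, (13) implies $\frac12\|\nabla J\|_K^2-B^2\|\Delta\|_K^2\le\mathcal O(\theta)$.

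Second, replace $3$ by a constant $N$ in the definitions of $m$ and $u$ and in the threshold $\beta\le1/3$. The factor $2$ in (14) then becomes $\kappa=1+3/N$. Multiply by $\|\Delta\|_K$, and use $\|\bar H\|_K\le\|\nabla J\|_K+B\|\Delta\|_K+\varepsilon$ and Young's inequality, to get

$$\big[\sigma c-\kappa BG_*-(\kappa^2+\tfrac12)G_*^2\big]\|\Delta\|_K^2\le\tfrac14\|\nabla J\|_K^2+\mathcal O(\theta).$$

Here the implied constant also depends on $N$ and $1/G_*$. For large $N$, the bracket is at least $\sigma c-BG_*-2G_*^2$, the coefficient in [1, Theorem 2].

**Remark 2.** The only property of $J$ that we use is that it is bounded and has a bounded Lipschitz gradient. If a bounded objective satisfies the first form of (7) at every $v$, the gradient condition follows from Lemma 1, whose bounds are uniform in the length of the sum (6). Corollary 1 then applies to that objective too, for example to (1) with $\phi^\dagger w^*(v)$ in place of $V_v$.

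**Remark 3.** The identity (7) is a real hypothesis, so $\varepsilon$ cannot be dropped from (20). Mismatches of this kind are well known [12], [17].

For an example, take states $\{1,2\}$, actions $\{0,1\}$, $r(s,a)=a$, and one-hot features, and let the next state always be uniform. Let action $1$ have probability $p_1=(2+\sin v)/4$ in state $1$ and $p_2=(2+\cos v)/4$ in state $2$.

For uniform $\nu$, the objective is $J_0=(p_1+p_2)/2$. Since the next state is independent of the action, $\int q\,d\mu_v=J_0'$. So (7) holds, and (21) gives $\|J_0'\|_K\to0$.

For $\nu$ concentrated on state $1$, the objective is $J_1=(1-\gamma)p_1+\gamma J_0$. The periodic functions $J_0'$ and $J_1'$ have no common zero, so the sum of their squares has a positive lower bound. The recursion (8) does not depend on $\nu$. Hence $\|J_1'\|_K$ does not tend to zero.

## Appendix A: Proof of Lemma 1

These estimates are standard in substance (see [18], [19]), and we derive them from one likelihood bound.

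Fix the law of $s_0$. With respect to a measure that does not depend on $v$, the path $(o_0,\dots,o_t)$ has density $p_v=\prod_{j=0}^t\pi_v(a_j|s_j)$. We have $\nabla p_v=p_vS_t$, where $S_t=\sum_{j=0}^t\nabla\log\pi_v(a_j|s_j)$ has norm at most $(t+1)R_\pi$. Integrating along the segment from $v$ to $v'$ gives

$$\int|p_v-p_{v'}|\le(t+1)R_\pi\|v-v'\|. \tag{22}$$

Suppose a function of $(v,w,o_0,\dots,o_t)$ is bounded by $M$ and is $M$-Lipschitz in $(v,w)$. By (22), its mean under $p_v$ is Lipschitz with constant $M[1+(t+1)R_\pi]$.

Each of $\hat g$, $\hat H$, and

$$\nabla J(v)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[r(s_t,a_t)S_t]$$

is a sum of such means, with weights $\gamma^t$ and $M=\mathcal O(t+1)$. Differentiation under the expectation is valid because $p_{v'}\le e^{(t+1)R_\pi}p_v$ for $\|v'-v\|\le1$, and the differentiated series converges uniformly. Since $\sum_t(t+1)^2\gamma^t<\infty$, all three maps are bounded and Lipschitz, uniformly in $s$ and $T$.

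Next, fix an integer $\tau\ge1$ with $c_0\rho^\tau\le1/2$. The signed measure $\xi=\mu_v-\mu_{v'}$ satisfies $\xi(\mathcal S)=0$, so stationarity gives

$$\xi=\int\xi(ds)\,[P_v^\tau(s,\cdot)-\mu_v]+\mu_{v'}(P_v^\tau-P_{v'}^\tau).$$

By Assumption 2 and (22),

$$\|\xi\|_{\rm TV}\le\tfrac12\|\xi\|_{\rm TV}+\tau R_\pi\|v-v'\|.$$

Thus $\mu_v$ is Lipschitz in total variation, and so $\bar g$ and $\bar H$ are bounded and Lipschitz.

Finally, $w^*$ takes values in $\mathcal W$. By (5) and $\bar g(v',w^*(v'))=0$,

$$\sigma\|w^*(v')-w^*(v)\|\le\|\bar g(v,w^*(v'))-\bar g(v',w^*(v'))\|=\mathcal O(\|v-v'\|).$$

Since $\sigma\ge(1-\gamma)\lambda$, the proof is complete. ∎

## Appendix B: Proof of Lemma 2

Condition (11) says that $c_0\rho^T\le\beta$ and $\gamma^T\le\sqrt\beta$.

### A. Analysis of the Markovian noise

Let $f$ be $g$ or $H$, and let $z$ be the sequence $(w_k)$ or $(w_k^*)$. Define

$$\psi_k(s)=\langle y_k,\ \hat f(v_k,z_k;s)-\bar f(v_k,z_k)\rangle.$$

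This function is determined by $\mathcal F_k$, is $\mathcal O(1)$, and has mean zero under $\mu_{v_k}$. By Lemma 1 and slowness, $\sup_s|\psi_k(s)-\psi_{k-1}(s)|=\mathcal O(\alpha)$.

Given $\mathcal F_{k-1}$, the state $s_{k,0}$ has law $P^T_{v_{k-1}}(s_{k-1,0},\cdot)$, which is within $\beta$ of $\mu_{v_{k-1}}$ in total variation. Hence, for $k\ge1$,

$$\mathbb E\psi_k(s_{k,0})=\mathbb E\psi_{k-1}(s_{k,0})+\mathcal O(\alpha)=\mathcal O(\alpha).$$

The term $k=0$ is $\mathcal O(1)$. Conditioning the $k$th summand below on $\mathcal F_k$, we conclude that

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\langle y_k,\ f(v_k,z_k;O_k)-\bar f(v_k,z_k)\rangle=\mathcal O\Big(\alpha+\frac1K\Big)=\mathcal O(\theta). \tag{23}$$

Taking $f=H$ and $z_k=w_k$ gives the first identity in (12).

### B. Analysis of the momentum

By (8), $g_k-n_k=\frac{1-\eta_1}{\eta_1}(n_k-n_{k-1})$. Since $n_{-1}=0$, summation by parts gives

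$$\sum_{k=0}^{K-1}\langle y_k,n_k-n_{k-1}\rangle=\langle y_K,n_{K-1}\rangle-\sum_{k=0}^{K-1}\langle y_{k+1}-y_k,n_k\rangle=\mathcal O(1+\alpha K).$$

Thus $\langle y,g-n\rangle_K=\mathcal O(\theta)$. Together with (23) for $f=g$ and $z_k=w_k$, this gives the second identity in (12).

### C. Analysis of the gradient mismatch

The tail of the sum in (6) gives

$$\|q(v;s)-\hat H(v,w^*(v);s)\|\le R_h\gamma^T\le R_h\sqrt\beta.$$

Under the first form of (7), it follows at once that $\varepsilon^2\le R_h^2\beta=\mathcal O(\theta)$.

Under the second form, take $y_k=\nabla J(v_k)-\bar H_k^*$. This sequence is slow and $y_k$ is a function of $v_k$, so

$$\mathbb E\langle y_k,\nabla J(v_k)\rangle=\mathbb E\langle y_k,q(v_k;s_{k,0})\rangle\le\mathbb E\langle y_k,H(v_k,w_k^*;O_k)\rangle+R_h\sqrt\beta\,\mathbb E\|y_k\|.$$

Subtract $\mathbb E\langle y_k,\bar H_k^*\rangle$, average over $k$, and apply (23) with $f=H$ and $z_k=w_k^*$. The result is $\varepsilon^2\le R_h\sqrt\beta\,\varepsilon+\mathcal O(\theta)$, and (15) gives $\varepsilon^2=\mathcal O(\theta)$. ∎
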